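\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\Top}{top}

\title{An Elementary Proof of One Pass Sparse Attention Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Addanki, Li, Song and Yang gave a one pass algorithm that finds a sparse approximation to every column of the attention output in $(\epsilon_1^{-1}k+\epsilon_2^{-2})\,n^{o(1)}$ space. Their proof combines the polynomial method, a Johnson--Lindenstrauss sketch and a sparse recovery scheme. We obtain the same guarantee deterministically from a single norm inequality: either the zero matrix is accurate enough, or the keys and values fit in the permitted space.

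This argument takes the entries of the queries and keys to be bounded by $B=o(\sqrt{\log n})$, as in the theorem of Alman and Song on which the original proof rests. The original statement prints $B=O(\sqrt{\log n})$, and we show that it is false if the hidden constants are arbitrary. A short variance calculation proves it when $B\le\frac12\sqrt{\ln n}$, and for all $B=O(\sqrt{\log n})$ in dimension $o(\log n)$. These ranges contain every case in which the original argument applies.
\end{abstract}

\section{Introduction}

Large Language Models (LLMs) process their context through attention \cite{vsp17}. Exact attention keeps a key and a value for each of the $n$ tokens, so memory becomes an obstacle when the context is long. Addanki, Li, Song and Yang \cite{alsy23} proposed to read the input once and to report only a sparse approximation of the output. Their problem is as follows.

\begin{definition}[Sparse Attention Approximation \cite{alsy23}]\label{def:problem}
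Let $k\in[n]$, $\epsilon_1,\epsilon_2\in(0,1)$ and $B>0$. The input consists of $Q,K,V\in\R^{n\times d}$, where the entries of $Q$ and $K$ lie in $[-B,B]$ and $V$ has spectral norm $\|V\|\le1/\sqrt n$. Put
\begin{itemize}
\item $A:=\exp(QK^\top/d)$, with $\exp$ applied to each entry,
\item $D:=\diag(A\mathbf 1_n)$ and $y_i:=D^{-1}AV_{*,i}$ for $i\in[d]$.
\end{itemize}
The task is to read the input in one pass and output $T\in\R^{n\times d}$ with $O(k)$-sparse columns such that, with probability at least $0.99$,
\begin{align}\label{eq:goal}
\|T_{*,i}-y_i\|_2\le(1+\epsilon_1)\min_{k\text{-sparse }y'}\|y'-y_i\|_2+\epsilon_2\qquad\text{for all }i\in[d].
\end{align}
\end{definition}

Their main theorem \cite[Theorem 4.1]{alsy23} asserts that, for $d=O(\log n)$ and $B=O(\sqrt{\log n})$, this can be done with
\begin{align}\label{eq:budget}
\text{space }O(\epsilon_1^{-1}kn^{o(1)}+\epsilon_2^{-2}n^{o(1)})\qquad\text{and}\qquad\text{decoding time }O(\epsilon_1^{-1}kn^{o(1)}).
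\end{align}
The proof replaces $A$ by a low-rank matrix \cite{as23}, sketches the product with $V$ \cite{jl84,ams99}, and decodes each column by sparse recovery \cite{ns19}. This suggests a question:
\begin{center}
{\it Does the theorem need any of these three tools?}
\end{center}

\subsection{Our Result}

It needs none of them. We show that every output column satisfies $\|y_i\|_2\le e^{B^2}/\sqrt n$. If this bound is at most $\epsilon_2$, then $T=0$ is a correct answer. If not, then $n<e^{2B^2}\epsilon_2^{-2}$, and there is room to store $K$ and $V$.

\begin{theorem}[Main Result, informal version of Theorem~\ref{thm:main}]\label{thm:informal}
For $d=O(\log n)$ and $B=o(\sqrt{\log n})$, a deterministic algorithm solves the problem of Definition~\ref{def:problem} within the bounds \eqref{eq:budget}, for all $k,\epsilon_1,\epsilon_2$. Its output columns are $k$-sparse, and \eqref{eq:goal} holds with $1$ in place of $1+\epsilon_1$.
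\end{theorem}

\paragraph{The hypothesis on $B$.}
We write $o(\sqrt{\log n})$ where \cite{alsy23} writes $O(\sqrt{\log n})$, and some correction of this kind is unavoidable. Lemma 3.1 of \cite{alsy23} attributes to Alman and Song an approximation of rank $n^{o(1)}$ for $B=O(\sqrt{\log n})$, but \cite{as23} proves this for $B=o(\sqrt{\log n})$. The general rank bound in \cite{as23} is $\binom{2g+2d}{2g}\ge4^{\min\{g,d\}}$, with degree $g=\Omega(B^2)$. It is $n^{o(1)}$ only if $\min\{B^2,d\}=o(\log n)$. We prove the claim of \cite{alsy23} on all of that range and somewhat beyond it, and we refute the claim for unrestricted constants:
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
Entry bound $B$ & Dimension $d$ & The claim is & Proof\\
\hline
$o(\sqrt{\log n})$ & $O(\log n)$ & true & Theorem~\ref{thm:main}\\
at most $\frac12\sqrt{\ln n}$ & $O(\log n)$ & true & Theorem~\ref{thm:general}\\
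$O(\sqrt{\log n})$ & $o(\log n)$ & true & Theorem~\ref{thm:general}\\
$C\sqrt{\ln n}$, any constant $C>1$ & a suitable $\Theta(\log n)$ & false & Theorem~\ref{thm:lower}\\
\hline
\end{tabular}
\end{center}
We do not determine the exact constants at which the claim starts to fail.

\paragraph{Roadmap.}
Section~\ref{sec:related} describes earlier work, and Section~\ref{sec:preli} fixes the model and proves two short lemmas. Section~\ref{sec:analysis} opens with the proof of the main result. Sections~\ref{sec:general} and~\ref{sec:lower} establish the other rows of the table, and the main result does not depend on them.

\section{Related Work}\label{sec:related}

Three lines of research bear on this paper: low-rank approximation of attention, sampling of keys, and space lower bounds.

\paragraph{Low-Rank Approximation}
The proof in \cite{alsy23} starts from a factorization $A\approx U_1U_2^\top$ given by the polynomial method \cite{as23}. That proof can be shortened by maintaining $U_2^\top V$ exactly, as in linear attention \cite{kvpf20}, and keeping the largest output entries. The shortened proof still needs a polynomial approximation of the exponential, a count of its monomials, and a perturbation bound for the normalization. Theorem~\ref{thm:main} does not approximate $A$ at all. We are not aware of an earlier use of its case distinction for this problem.

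\paragraph{Sampling and Coresets}
The work closest to Theorem~\ref{thm:general} is SubGen, by Zandieh, Han, Mirrokni and Karbasi \cite{zhmk24}. It estimates the numerator of attention from tokens sampled by value norm, and the denominator from uniform samples in clusters of small diameter. Algorithm~\ref{alg:general} follows this design, with a threshold on the values and a fixed grid as the clustering. Uniform sampling of keys also appears in \cite{hjk24} and, with a second moment analysis, in \cite{cfi26b}. Value norms guide token pruning in \cite{gkw24}. Discrepancy theory gives better space bounds for answering individual queries \cite{ksh25,lak26,cfi26a}, through considerably deeper arguments.

\paragraph{Space Lower Bounds}
Haris and Onak \cite{ho25} and Kochetkova et al.\ \cite{ksh25} prove lower bounds for attention by encoding the \textsc{Index} problem with nearly orthogonal keys; see also \cite{lak26,cfi26a}. Theorem~\ref{thm:lower} adapts their method to a sparse output, a value matrix of norm $1/\sqrt n$, and an arbitrary order of the rows.

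\section{Preliminary}\label{sec:preli}

\paragraph{Notations.}
Let $[n]:=\{1,\dots,n\}$. For a matrix $M$, the symbols $\|M\|$, $\|M\|_F$ and $\|M\|_\infty$ stand for its spectral norm, its Frobenius norm and its largest absolute entry. A vector is $k$-sparse if it has at most $k$ nonzero entries, and $\tail_k(y):=\min_{k\text{-sparse }y'}\|y'-y\|_2$. We put $P:=D^{-1}A$. Each row of $P$ is a probability vector, and each column of $V$ has $\|V_{*,i}\|_2\le\|V\|\le1/\sqrt n$.

\paragraph{Model.}
As in Algorithm 1 of \cite{alsy23}, the parameters are known in advance, and the stream presents the rows of $V$, then of $K$, then of $Q$. Space is counted in words, each holding a number or an index. The decoding time is the time spent after the stream ends, and $T$ is returned as a list of its nonzero entries.

\subsection{Size of the Output}

\begin{lemma}\label{lem:small}
For every $i\in[d]$, we have $\|y_i\|_2^2\le e^{2B^2}/n$.
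\end{lemma}
\begin{proof}
The entries of $A$ lie in $[e^{-B^2},e^{B^2}]$, so those of $P$ are at most $e^{2B^2}/n$. Hence
\begin{align*}
\|y_i\|_2^2\le\|V_{*,i}\|_2^2\sum_{j,l}P_{j,l}^2\le\frac1n\cdot\frac{e^{2B^2}}n\sum_{j,l}P_{j,l}=\frac{e^{2B^2}}n,
\end{align*}
where the first step is Cauchy--Schwarz in each row, and the last uses that each row of $P$ sums to $1$.
\end{proof}

\subsection{Keeping the Largest Entries}

Let $\Top_k(z)$ keep the $k$ entries of $z$ of largest magnitude, with ties broken arbitrarily, and set the others to zero. If the entries of $z$ arrive one at a time, a heap holding the $k$ largest so far computes $\Top_k(z)$ in $O(k)$ words. The following facts are standard in compressed sensing; compare the pruning step of \cite{nt09}. The main result uses only Part 1.

\begin{lemma}\label{lem:top}
For all $y,z\in\R^n$:
\begin{itemize}
\item {\bf Part 1.} $\|\Top_k(y)-y\|_2=\tail_k(y)$.
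\item {\bf Part 2.} $\|\Top_k(z)-y\|_2\le\tail_k(y)+2\|z-y\|_2$.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf Proof of Part 1.} The closest vector to $y$ with a prescribed support agrees with $y$ on that support. The remaining error is least when the support holds the $k$ largest magnitudes.

{\bf Proof of Part 2.} By Part 1, the left side is at most $\tail_k(z)+\|z-y\|_2$. Moreover, $\tail_k(z)\le\|\Top_k(y)-z\|_2\le\tail_k(y)+\|z-y\|_2$.
\end{proof}

\section{Analysis}\label{sec:analysis}

\begin{algorithm}[!ht]
\caption{Deterministic one pass algorithm.}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{ZeroOrExact}{$V,K,Q$} \Comment{Theorem~\ref{thm:main}}
\If{$n\ge e^{2B^2}\epsilon_2^{-2}$}
\State \Return $T=0$
\EndIf
\State Read and store $V$ and $K$, and create $d$ empty heaps of capacity $k$
\For{$j=1\to n$}
\State Read $Q_{j,*}$ and compute row $j$ of $PV$ from the definition
\State For each $i\in[d]$, offer $(PV)_{j,i}$, with its index $j$, to heap $i$
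\EndFor
\State \Return the contents of the heaps \Comment{$T_{*,i}=\Top_k(y_i)$}
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main Result, formal version of Theorem~\ref{thm:informal}]\label{thm:main}
Suppose that $\|Q\|_\infty,\|K\|_\infty\le B$ and $\|V\|\le1/\sqrt n$. Algorithm~\ref{alg:main} makes one pass and has these properties:
\begin{itemize}
\item It uses $O(kd+de^{2B^2}\epsilon_2^{-2})$ space and $O(kd)$ decoding time.
\item Every column $T_{*,i}$ is $k$-sparse and satisfies $\|T_{*,i}-y_i\|_2\le\tail_k(y_i)+\epsilon_2$.
\item It succeeds with probability $1$.
\end{itemize}
In particular, for $d=O(\log n)$ and $B=o(\sqrt{\log n})$ it achieves \eqref{eq:goal} within the bounds \eqref{eq:budget}.
\end{theorem}

\begin{proof}
{\bf Proof of Space Requirement.} The algorithm stores data only when $n<e^{2B^2}\epsilon_2^{-2}$. In that case $K$, $V$ and the work on one query take $O(nd)=O(de^{2B^2}\epsilon_2^{-2})$ words, and the heaps take $O(kd)$. For $d=O(\log n)$ and $B=o(\sqrt{\log n})$, both $d$ and $e^{2B^2}$ are $n^{o(1)}$.

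{\bf Proof of Decoding Time.} Listing the heaps takes $O(kd)$ time.

{\bf Proof of Error Guarantees.} If $n\ge e^{2B^2}\epsilon_2^{-2}$, the error in column $i$ is $\|y_i\|_2\le\epsilon_2$ by Lemma~\ref{lem:small}. Otherwise $T_{*,i}=\Top_k(y_i)$, and the error is $\tail_k(y_i)$ by Part 1 of Lemma~\ref{lem:top}.

{\bf Proof of Failure Probability.} The algorithm uses no randomness.
\end{proof}

\subsection{A General Result}\label{sec:general}

When $B$ is of order $\sqrt{\log n}$, the factor $e^{2B^2}$ is a power of $n$. We then keep only the large entries of $V$ and estimate $D$ by sampling. For an integer $L\ge1$, partition $[-B,B]^d$ into $L^d$ cubes of side $2B/L$, which we call cells. The choice $L=1$ gives plain uniform sampling.

\begin{algorithm}[!ht]
\caption{Sampling algorithm, with $L^d$ cells and $m$ samples per cell.}\label{alg:general}
\begin{algorithmic}[1]
\Procedure{ThresholdAndSample}{$V,K,Q$} \Comment{Theorem~\ref{thm:general}}
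\State Read $V$ and store the sparse matrix $V'$ of its entries of magnitude above $\epsilon_2/(4\sqrt n)$
\State Give each cell $c$ a counter $n_c\gets0$ and $m$ slots, and create $d$ heaps of capacity $k$
\For{$l=1\to n$}
\State Read $K_{l,*}$, and store it if $V'_{l,*}\ne0$
\State Let $c$ be the cell containing $K_{l,*}$, and set $n_c\gets n_c+1$
\State Overwrite each slot of $c$ by $K_{l,*}$ independently with probability $1/n_c$
\EndFor
\For{$j=1\to n$}
\State Read $Q_{j,*}$ and set $\wh D_j\gets\sum_c\frac{n_c}m\sum_{\kappa\text{ in the slots of }c}\exp(\langle Q_{j,*},\kappa\rangle/d)$
\State For each $i\in[d]$, offer $Z_{j,i}:=(AV')_{j,i}/\wh D_j$ to heap $i$ \Comment{Uses only stored keys}
\EndFor
\State \Return the contents of the heaps \Comment{$T_{*,i}=\Top_k(Z_{*,i})$}
\EndProcedure
\end{algorithmic}
\end{algorithm}

The slots perform reservoir sampling \cite{vit85}. A slot of $c$ ends with the $s$-th key of that cell with probability $\frac1s\prod_{t=s+1}^{n_c}(1-\frac1t)=1/n_c$, independently of all other slots.

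\begin{theorem}\label{thm:general}
Suppose that $\|Q\|_\infty,\|K\|_\infty\le B$ and $\|V\|\le1/\sqrt n$. For a suitable $m$, Algorithm~\ref{alg:general} makes one pass, has decoding time $O(kd)$, and outputs $k$-sparse columns. With probability at least $0.99$, they satisfy $\|T_{*,i}-y_i\|_2\le\tail_k(y_i)+\epsilon_2$ for all $i\in[d]$. The space is
\begin{itemize}
\item {\bf Part 1.} $O(kd+d^2\epsilon_2^{-2})$, if $B\le\frac12\sqrt{\ln n}$ and $L=1$;
\item {\bf Part 2.} $O(kd+d^2L^de^{4B^2/L}\epsilon_2^{-2})$, for any $B$ and $L$.
\end{itemize}
In particular, the bounds \eqref{eq:budget} are met if $B\le\frac12\sqrt{\ln n}$ and $d=O(\log n)$, and also if $B=O(\sqrt{\log n})$ and $d=o(\log n)$.
\end{theorem}

\begin{proof}
Put $R:=e^{2B^2/L}$. Let $\rho:=1$ in Part 1 and $\rho:=R^2$ in Part 2, and take $m:=\lceil1600\,d\rho\,\epsilon_2^{-2}\rceil$. Let $n_{\min}$ be the least number of keys in a nonempty cell. Then $R^2/n_{\min}\le\rho$ in both parts, since in Part 1 we have $n_{\min}=n\ge R^2$.

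{\bf Proof of Space Requirement and Decoding Time.} Since $\|V_{*,i}\|_2^2\le1/n$, each column of $V'$ has at most $16\epsilon_2^{-2}$ nonzero entries. Thus $V'$ and its keys take $O(d^2\epsilon_2^{-2})$ words. The cells take $O(L^dmd)$ words. The heaps take $O(kd)$ words and are listed in $O(kd)$ time.

If $B=O(\sqrt{\log n})$ and $d=o(\log n)$, choose $L=\lceil x\rceil$ with $x:=(\ln n)/d\to\infty$. Then $R=e^{O(d)}$ and $L^d\le n^{\ln(1+x)/x}$ are both $n^{o(1)}$.

{\bf Proof of Failure Probability.} Fix $j$ and $i$, and write $a:=A_{j,*}$ and $D_j:=\sum_la_l$. Let $c(l)$ be the cell of key $l$. Put $\lambda:=\sum_cn_c\min_{l:\,c(l)=c}a_l$, summed over the nonempty cells, so that $\wh D_j\ge\lambda$ always. Weights $a_l$ in the same cell differ by a factor of at most $R$, which gives $n_{c(l)}a_l\le R\lambda$ for every $l$. Since the slots are uniform and independent, $\E[\wh D_j]=D_j$ and
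\begin{align}\label{eq:moments}
\Var[\wh D_j]\le\frac1m\sum_ln_{c(l)}a_l^2\le\frac{R\lambda D_j}m,
\qquad\text{and similarly}\qquad
\|a\|_2^2\le\frac{R\lambda D_j}{n_{\min}}.
\end{align}
Therefore
\begin{align*}
\E\big[(Z-PV')_{j,i}^2\big]
=\langle a,V'_{*,i}\rangle^2\,\E\Big[\frac{(D_j-\wh D_j)^2}{D_j^2\wh D_j^2}\Big]
\le\frac{\|a\|_2^2}n\cdot\frac{\Var[\wh D_j]}{D_j^2\lambda^2}
\le\frac{R^2}{n_{\min}\,nm}\le\frac\rho{nm},
\end{align*}
where the second step uses Cauchy--Schwarz and $\wh D_j\ge\lambda$, and the third uses Eq.~\eqref{eq:moments}. Summing over the $nd$ entries gives $\E\|Z-PV'\|_F^2\le\epsilon_2^2/1600$. By Markov's inequality, $\|Z-PV'\|_F\le\epsilon_2/4$ with probability at least $0.99$.

{\bf Proof of Error Guarantees.} Each entry of $P(V-V')$ is an average of numbers of magnitude at most $\epsilon_2/(4\sqrt n)$, so each column has norm at most $\epsilon_2/4$. On the event above, $\|Z_{*,i}-y_i\|_2\le\epsilon_2/2$ for all $i$, and Part 2 of Lemma~\ref{lem:top} gives the claim.
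\end{proof}

The cross attention version \cite[Corollary 4.2]{alsy23} follows in the same ranges of $B$ and $d$.

\begin{corollary}
Let $Q=X_1W_Q$, $K=X_2W_K$ and $V=X_2W_V$, with given $W_Q,W_K,W_V\in\R^{d\times d}$. Theorems~\ref{thm:main} and~\ref{thm:general} hold, with $O(d^2)$ more space, when the stream presents the rows of $X_2$ and then those of $X_1$.
\end{corollary}
\begin{proof}
Store the three weight matrices and form each row of $V$, $K$ and $Q$ on arrival. Both algorithms only require that $V_{l,*}$ be known when $K_{l,*}$ is read, and that the queries come last.
\end{proof}

\subsection{A Counterexample for Large Constants}\label{sec:lower}

A word of unlimited precision could encode the whole input, so the lower bound counts bits. Our algorithms do not rely on such words. For $B=O(\sqrt{\log n})$ the entries of $A$ lie between $1/\poly(n)$ and $\poly(n)$, so $O(\log(n/\epsilon_2))$-bit arithmetic computes each number offered to a heap to within $\epsilon_2/\sqrt n$. Part 2 of Lemma~\ref{lem:top} absorbs this error after $\epsilon_2$ is rescaled by a constant.

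\begin{theorem}\label{thm:lower}
For every constant $C>1$ there is a $\delta>0$ such that the following holds for infinitely many $n$ and a suitable $d=\Theta(\log n)$. Suppose that
\begin{itemize}
\item $B\ge C\sqrt{\ln n}$, $k=n^{1-\delta}$, $\epsilon_1=1/2$ and $\epsilon_2=1/(20\sqrt k)$;
\item the $3n$ rows of $Q,K,V$ are read once, in any order fixed in advance.
\end{itemize}
Then every algorithm for the problem of Definition~\ref{def:problem} uses at least $n/3$ bits of memory.
\end{theorem}

For these parameters the space in \eqref{eq:budget} is $n^{1-\delta+o(1)}$, so it cannot be achieved with words of $n^{o(1)}$ bits. The proof uses two textbook facts. Hoeffding's inequality \cite{hoe63} says that a sum of $t$ independent uniform signs exceeds $r>0$ with probability at most $e^{-r^2/(2t)}$. Fano's inequality \cite{ct06} says that a bit which can be guessed from $S$ with error probability $e$ has entropy at most $H_2(e)$ given $S$, where $H_2$ is the binary entropy function.

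\begin{proof}
{\bf Construction.} Fix an integer $p\ge3$ with $C^2\frac{p-2}{p+2}\ge1$, and let $\delta:=1/(4p)$. For an even integer $h\ge16$, set
\begin{align*}
n:=h^{4p},\qquad k=n/h,\qquad N:=n/2,\qquad r:=\lceil4p\ln n\rceil,\qquad d:=(p+2)r.
\end{align*}
Choose $u_1,\dots,u_N\in\{\pm1\}^{pr}$ with $\langle u_a,u_b\rangle\le r$ for $a\ne b$. Such vectors exist by a union bound, since a random pair fails with probability at most $e^{-r/(2p)}\le n^{-2}$.

Cut the stream at the first moment when $N$ rows of $Q$ or $N$ rows of $K$ have been read. Select those $N$ rows, together with $N$ unread rows of the other matrix. Call the selected query positions $j_1,\dots,j_N$ and the selected key positions $l_1,\dots,l_N$. For $x,w\in\{0,1\}^N$, put
\begin{align*}
Q_{j_a,*}:=Bx_a\,(u_a,\mathbf 1_{2r}),\qquad K_{l_a,*}:=B\,((1-w_a)u_a,-\mathbf 1_{2r}).
\end{align*}
All other queries are zero. A fixed set of $n/h^2$ other keys, called anchors, are zero, and the remaining keys equal $B(\mathbf 0_{pr},-\mathbf 1_{2r})$. Let $V_{l,1}:=1/k$ when $l$ is an anchor, and let $V$ vanish elsewhere. Then $\|V\|=\sqrt n/(hk)=1/\sqrt n$.

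{\bf The Output Is Nearly Binary.} Define $z\in\{0,1\}^n$ by $z_{j_a}:=x_aw_a$, with zeros elsewhere. Entry $j$ of $ky_1$ is the mass that row $j$ of $P$ puts on the anchors. Each anchor $l$ has weight $A_{j,l}=1$, and there are three cases.
\begin{itemize}
\item If query $j$ is zero, the mass is $h^{-2}$.
\item If $j=j_a$, $x_a=1$ and $w_a=0$, then key $l_a$ has weight $\exp(B^2\frac{p-2}{p+2})\ge n$. The mass is at most $h^{-2}$.
\item If $j=j_a$ and $x_a=w_a=1$, then each key other than the anchors has weight at most $\exp(-\frac{B^2}{p+2})\le n^{-1/p}=h^{-4}$. The mass is at least $1-h^{-2}$.
\end{itemize}
Hence $\|ky_1-z\|_2\le\sqrt n/h^2\le\sqrt k/64$.

{\bf Recovering the Input.} One of the strings $x,w$ is read entirely before the cut, and the other entirely after it. Let the early string be a uniformly random $\xi\in\{0,1\}^N$, and let $S$ be the memory state at the cut. Split $[N]$ into blocks of size $k$. For each block, resume the algorithm from $S$ with the indicator of that block as the late string. Then $z$ is $k$-sparse, and $z_{j_a}=\xi_a$ for $a$ in the block. In particular $k\tail_k(y_1)\le\|ky_1-z\|_2$, so \eqref{eq:goal} implies
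\begin{align*}
\|kT_{*,1}-z\|_2\le(2+\epsilon_1)\|ky_1-z\|_2+k\epsilon_2\le\sqrt k/10.
\end{align*}
When this holds, rounding each entry of $kT_{*,1}$ to the nearer of $0$ and $1$ recovers all but at most $k/25$ entries of $z$. Since \eqref{eq:goal} fails with probability at most $0.01$, we obtain from $S$ a guess for $\xi$ whose expected fraction of wrong bits is at most $0.05$. Fix the random coins so that this remains true. Writing $H$ for entropy, we get
\begin{align*}
N=H(\xi)\le H(S)+\sum_{a=1}^NH(\xi_a\mid S)\le H(S)+NH_2(0.05)\le H(S)+N/3,
\end{align*}
where the third step uses Fano's inequality and the concavity of $H_2$. Thus $S$ needs at least $2N/3=n/3$ bits.
\end{proof}

\section{Conclusion}

For $B=o(\sqrt{\log n})$, the main theorem of \cite{alsy23} follows from the inequality $\|y_i\|_2\le e^{B^2}/\sqrt n$ and a heap. The proof also shows how strong the assumption $\|V\|\le1/\sqrt n$ is in this range: whenever the space in \eqref{eq:budget} is $n^{1-\Omega(1)}$, the zero matrix is a valid output for large $n$. Sampling extends the theorem to $B\le\frac12\sqrt{\ln n}$, and to all $B=O(\sqrt{\log n})$ when $d=o(\log n)$. For general $d=O(\log n)$, it fails at $B=C\sqrt{\ln n}$ for every $C>1$. We have not settled the constants $\frac12<C\le1$.

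\end{document}
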